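# Two Thresholds for Average-Reward Policy Verification from Sparse Logs under Diffuse Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a large system, the log available for judging a controller omits most states. We determine how much such a log reduces the simulator calls needed to certify near-optimality. We consider average-reward Markov decision processes with $S$ states, known rewards, and transition probabilities at most $\kappa/S$. No features or function class are supplied. The log holds $n$ observations of every action at each of $R$ uniformly random states, and the controller is fixed independently of it. Suppose $R$ and $n$ are positive powers of $S$, the margin is constant, and $\kappa$, the number of actions, and the witness spans are polylogarithmic. Up to logarithmic factors, the minimax number of additional observations is $\sqrt S$ if $Rn^2\ll S$, is $S/(Rn)$ if $R^2n\ll S\ll Rn^2$, and is zero if both $Rn^2$ and $R^2n$ are much larger than $S$. In this class, about $S^{2/3}$ well-arranged observations certify a controller without further sampling, and no substantially smaller nonadaptive design does. In contrast, a random-action trajectory of nearly linear length saves at most logarithmic factors. The verifier needs no span bound.

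## 1 Introduction

A fleet operator logs the condition of each machine it services. A call center logs its backlog. When these records have many fields, there are more possible states than records. The operator may still need evidence that the installed controller is nearly optimal, and may buy further observations from a simulator. We ask how much of that expense a sparse log removes.

Anonymous (2027) formulates this residual problem for average-reward Markov decision processes (MDPs). That work bounds the best gain from above and the incumbent's gain from below. It credits history row by row: its general cost bound sums the amounts by which state–action counts fall short of a target. For a log much shorter than the number $S$ of states, this sum is at least of order $S$. Some assumption is needed to do better, because one unexamined row could be a rewarding self-loop.

We use a classical assumption from approximate dynamic programming: no transition probability exceeds $\kappa/S$. Under this assumption, row-by-row accounting gives the wrong order. Suppose the log has $n$ observations of every action at each of $R$ random states. Its value depends on two kinds of coincidence:

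- Two logged rows may share a successor. This happens often enough to compare rows once $Rn^2$ exceeds $S$.
- A logged successor may itself be a logged state. This starts to happen once $R^2n$ exceeds $S$.

Table 1 gives the resulting costs.

**Table 1.** Minimax additional observations, up to logarithmic factors, for the class in Section 5.

| Log | What it provides | Additional observations |
|---|---|---|
| $Rn^2\ll S$ | No polynomial saving | $\sqrt S$ |
| $R^2n\ll S\ll Rn^2$ | A representation of the rows | $S/(Rn)$ |
| $Rn^2\gg S$ and $R^2n\gg S$ | A complete certificate | $0$ |

Size alone says little about a log. Take $(R,n)$ equal to $(S^{0.6},S^{0.1})$, $(S^{0.1},S^{0.6})$, or $(S^{0.35},S^{0.35})$. These logs are equally long, but they leave costs of about $S^{0.5}$, $S^{0.3}$, and zero, respectively.

**Contributions.** First, we give one verifier that attains all three costs. It is valid on every MDP satisfying the density bound, including for multichain incumbents. Second, we prove matching lower bounds against adaptive sampling, with versions for unequal historical counts and for trajectory logs. Third, we show that nonadaptive verification in this class has exponent $2/3$ in $S$, whereas adaptive verification has exponent $1/2$.

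Collision statistics, spectral estimation, fitted value iteration, and combination locks are established tools. Section 6 identifies the ideas we borrow.

## 2 Problem and data

Consider an MDP with $S\ge2$ states, $A$ actions, and known rewards $r_x\in[0,1]$, where $x=(s,a)$ denotes a row. Write $P_x$ for its unknown successor law and $P_xf=\sum_jP_x(j)f(j)$. The MDP is **$\kappa$-diffuse** if
$$
P_x(j)\le\kappa/S\qquad\text{for all }x,j. \tag{1}
$$
Every stationary state distribution then satisfies the same bound. We assume neither communication nor a rank condition.

Let $g^\pi(s)$ be the long-run average reward of a stationary policy $\pi$, and let $g^\star(s)$ be the optimum. The incumbent $\pi$ is known and is fixed independently of the data. Put
$$
G=\max_sg^\star(s),\qquad G_\pi=\min_sg^\pi(s),\qquad\Delta_\pi=G-G_\pi .
$$
The quantity $\Delta_\pi$ bounds the loss from every starting state. It equals the worst such loss when $g^\star$ is constant. Given $\varepsilon,\delta\in(0,1)$, we want to certify $\Delta_\pi\le\varepsilon$. The margin is $m=\varepsilon-\Delta_\pi$.

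Linear-program duality (Puterman, 1994; Anonymous, 2027, Lemma C.1) supplies witnesses $h,v$ such that, for all $s,a$,
$$
r_{sa}+P_{sa}h-h(s)\le G,\qquad \sum_a\pi(a\mid s)(r_{sa}+P_{sa}v)-v(s)\ge G_\pi. \tag{2}
$$
Let $H_\star$ and $H_\pi$ be their smallest possible spans. The verifier is not given these numbers.

**Historical and added observations.** An **$(R,n)$-log** consists of $R$ independent visits. Each visit draws a uniform state and records $n$ independent successors for every action there. An added observation is one draw from $P_x$ at an adaptively chosen row. We write $N$ for the number of added observations.

## 3 A certificate from a sparse log

**Theorem 3.1 (Residual verification).** *There are an absolute constant $c$ and a verifier with the following property. It receives $S,A,r,\pi,\kappa,\varepsilon,\delta$ and a possibly empty $(R,n)$-log. On every $\kappa$-diffuse MDP, the following statements hold together with probability at least $1-\delta$.*

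*The verifier accepts only if $\Delta_\pi\le\varepsilon$. If $m>0$, it does accept. With*
$$
\Lambda=\left(\frac{2\kappa A(1+H_\star+H_\pi)\log(2S/\delta)}{m}\right)^{c},
$$
*its cost then satisfies:*

1. *$N\le\Lambda\sqrt S$ for every log;*
2. *$N\le\Lambda\,(1+S/(Rn))$ if $R,n\ge\Lambda$ and $Rn^2\ge\Lambda S$;*
3. *$N=0$ if, in addition, $R^2n\ge\Lambda S$.*

*Proof idea.* Shared successors give an unbiased estimate of the Gram matrix of the logged rows. Almost every entry of this estimate may be zero, yet it is accurate in operator norm once $Rn^2\gg S$. Its leading singular vectors combine the logged successors into a few features. These features approximately represent $x\mapsto P_xf$ for every bounded $f$. Evaluating them at a new row takes about $S/(Rn)$ observations.

Fitted value iteration then needs only a few transitions with features known at both ends. These can be bought from the simulator. When $R^2n\gg S$, they can instead be extracted from the log. Finite-horizon values give one-sided gain bounds at every horizon, so the horizon can be doubled without knowing a span. Appendix A gives the proof. □

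## 4 When history cannot replace sampling

Each threshold in Theorem 3.1 is necessary. One pair of random MDPs establishes all the lower bounds. Historical counts $n_{0,x}$ are called *fixed* if they are chosen independently of the MDP and its observations.

**Theorem 4.1 (Limits of historical data).** *Put $S_0=S/\log^9S$. For all large $S$ there are random MDPs $M_0,M_1$ with the same known rewards and the same incumbent. Every realization has $A,H_\star,H_\pi=O(\log^2S)$ and is $O(\log^4S)$-diffuse. In $M_1$, always $\Delta_\pi\le1/8$. In $M_0$, $\Delta_\pi\ge3/8$ with probability $1-o(1)$.*

*Consider any procedure that sees the history and adds at most $N$ observations. In each case below, its acceptance probabilities under $M_0$ and $M_1$ differ by $o(1)$, uniformly over procedures and histories.*

- ***(a)*** *$N\le\sqrt{S_0}$, and the history has fixed counts with $\sum_xn_{0,x}^2\le S_0$. The history may instead be one trajectory of length at most $S_0$ from a fixed state, with actions depending only on its own past and independent randomness.*
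- ***(b)*** *The history has fixed counts of total $W$, supported on $R_0$ rows, with $R_0W\le S_0$ and $N\le\min\{\sqrt{S_0},S_0/W\}$.*
- ***(c)*** *The history has fixed counts of total $W\le S_0^{2/3}$, and $N=0$.*

*Proof idea.* States carry hidden types through a sequence of layers. An open action preserves the type, and a closed action resamples it. The two MDPs differ in whether the entering type is the one eventually rewarded. They are exactly indistinguishable until the observed open transitions connect the two ends.

A log lets the verifier follow transitions backward as well as forward. Near either end, the verifier can also learn which actions are open. We show that this knowledge spreads slowly while the observed graph is a forest: advancing it by $O(\log S)$ layers requires doubling the number of observations that support it. Appendix B gives the proof. □

## 5 The residual law

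Consider instances that are $\log^5S$-diffuse and have $A,H_\star,H_\pi\le\log^5S$. Say that $N$ added observations *suffice* if some verifier meets both of these requirements on this class:

- It accepts with probability at most $1/3$ whenever $\Delta_\pi>1/4$.
- It accepts within $N$ added observations with probability at least $2/3$ whenever $\Delta_\pi\le1/8$.

Let $N^\star$ be the least sufficient $N$. The notation $\widetilde\Theta$ hides powers of $\log S$.

**Corollary 5.1 (Two thresholds).** *Fix $\alpha,\beta>0$. For an $(R,n)$-log with $R=\lceil S^\alpha\rceil$ and $n=\lceil S^\beta\rceil$, and all large $S$,*
$$
N^\star=\begin{cases}
\widetilde\Theta(S^{1/2}),&\alpha+2\beta<1,\\
\widetilde\Theta(S^{1-\alpha-\beta}),&2\alpha+\beta<1<\alpha+2\beta,\\
0,&\min\{\alpha+2\beta,\ 2\alpha+\beta\}>1.
\end{cases}
$$

*Proof.* Here $\Lambda$ is polylogarithmic, so Theorem 3.1 gives the upper bounds. For the lower bounds, condition on the visited states, which fixes the counts.

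In the first case,
$$
\mathbb E\sum_xn_{0,x}^2\le An^2(R+R^2/S)=o(S_0).
$$
Theorem 4.1(a) therefore applies with probability $1-o(1)$. In the second case, $R_0\le RA$, $W=RAn$, and $\alpha+\beta>1/2$, so Theorem 4.1(b) applies with $N=\lfloor S_0/W\rfloor$. In either case, a verifier truncated after $N$ added observations cannot have the required gap between its acceptance probabilities. □

**Corollary 5.2 (The cost of choosing counts in advance).** *In the same class, the smallest nonadaptive design that suffices without added observations has size $\widetilde\Theta(S^{2/3})$. Adaptive verification without history costs $\widetilde\Theta(S^{1/2})$.*

*Proof.* For the nonadaptive upper bound, take $R=n=\lceil\Lambda S^{1/3}\rceil$, with $\Lambda$ evaluated at the bounds defining the class. Theorem 4.1(c) covers every smaller design up to logarithmic factors, including randomized designs by conditioning. The adaptive claim follows from Theorem 3.1(1) and Theorem 4.1(a) with empty history. □

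## 6 Related work and implications

The verification problem, the separate witnesses, and the residual accounting come from Anonymous (2027). Hybrid reinforcement learning also studies how history reduces later sampling (Song et al., 2023; Wagenmaker & Pacchiano, 2023). For general weakly communicating MDPs with bias span at most $H$, Zurek & Chen (2026) establish the nonadaptive policy-learning rate $SAH\varepsilon^{-2}\log(SA/\delta)$. Our results concern logs and budgets smaller than $S$, under the additional condition (1).

That condition and our error-propagation argument follow Munos (2003) and Munos & Szepesvári (2008). Rust (1997) avoids dependence on the size of the state space when transition densities can be evaluated. Sparse sampling avoids it at a cost exponential in the horizon (Kearns et al., 2002), which is why our lower bound uses a growing horizon. Kong et al. (2020) estimate optimal values with sublinear data in linear contextual bandits. Hidden partitions and combination locks appear in the lower bounds of Foster et al. (2022) and Krishnamurthy et al. (2025), which concern supplied function or policy classes.

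Estimating inner products from collisions is standard in distribution testing (Batu et al., 2013). Gluch et al. (2021) use collision Gram matrices to trade preprocessing against query time in graph clustering. The scale $Rn^2\asymp S$ is the known detection threshold of the bipartite block model (Feldman et al., 2015; Florescu & Perkins, 2016). We show that it also determines whether a log helps verification, and that a second threshold determines whether the log suffices.

Our hard instances use a grouping in the style of Paninski (2008) and the link between synchronization and percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). The additional step is Lemma B.2, which controls percolation when the verifier chooses its observations adaptively.

## 7 Conclusion

Under diffuse dynamics, the worth of a sparse log depends on how its observations are arranged. Repeated observations provide a representation, and overlap between successors and visited states completes the certificate. The exponents in $S$ are tight in all three regimes.

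The polynomial $\Lambda$ is large and has not been optimized. The complete law is proved for equal numbers of repetitions; for unequal counts we give the obstructions in Theorem 4.1. Unknown nonuniform logging distributions and incumbents trained on the same log are not covered.

## A Constructing the certificate

Let $\rho$ be uniform on rows, with $L^2$ norm $\|\cdot\|_\rho$. Unmarked norms are Euclidean or operator norms. We use two standard bounds.

If $Z$ is a sum of independent indicators with mean at most $\mu$, then $\mathbb Ee^Z\le e^{2\mu}$. Hence
$$
\mathbb P(Z\ge2\mu+\ell)\le e^{-\ell}. \tag{3}
$$
Next, let $Z_i$ be independent centered $D\times D$ matrices with $\|Z_i\|\le B_0$. Suppose both $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\sigma^2$. Then (Tropp, 2012, Theorem 1.6)
$$
\mathbb P\Big(\Big\|\sum_i Z_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2/2}{\sigma^2+B_0t/3}\Big). \tag{4}
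$$

### A.1 Features from repeated observations

**Lemma A.1.** *Let $\lambda\in(0,1]$ and $\Lambda_0=(2\kappa A\log(2S)/\lambda)^{c_0}$, for a sufficiently large absolute $c_0$. Suppose $R,n\ge\Lambda_0$ and $Rn^2\ge\Lambda_0S$. From an $(R,3n)$-log one can compute a map $\psi$ from states to $\mathbb R^d$. With probability at least $0.9$, $d\le\kappa/\lambda$ and the features $\phi(x)=P_x\psi$ satisfy:*

- **(F1)** *$\|\phi(x)\|\le B:=2\kappa/\sqrt\lambda$ for every row $x$.*
- **(F2)** *For every $[0,1]$-valued $f$, some $\|\theta\|\le1$ has $\|\phi^\top\theta-Pf\|_\rho^2\le12\lambda$.*
- **(F3)** *$P_x\|\psi\|^2\le\Lambda_0(1+S/(Rn))$ for every row $x$.*

*Proof.* Discard any visits beyond the first $\lceil\Lambda_0S\rceil$. This preserves the hypotheses and changes $1+S/(Rn)$ by at most a factor of two.

Let $D=RA$, and let the $D\times S$ matrix $P_0$ list the true laws of the logged rows. Split each row's observations into three batches of size $n$. Their empirical laws form matrices $X_1,X_2,X_3$, which are independent given the visited states. Define
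$$
\Phi=\sqrt{S/D}\,P_0,\qquad\Gamma=\Phi\Phi^\top,\qquad\widehat\Gamma=(S/D)X_1X_2^\top .
$$
Condition (1) gives $S\|P_x\|^2\le\kappa$, so $\operatorname{tr}\Gamma\le\kappa$. We use six events below, each of which fails with probability at most $0.01$ when $c_0$ is large.

**Step 1: Estimate the Gram matrix.** Write
$$
\widehat\Gamma-\Gamma=\tfrac SD(X_1-P_0)X_2^\top+\tfrac SDP_0(X_2-P_0)^\top .
$$
Each entry of the second term is centered and has variance at most $\kappa^2/(D^2n)$. Its expected squared Frobenius norm is at most $\kappa^2/n$. By Markov's inequality, its norm is at most $\lambda/2$.

Let $\gamma$ be the largest column sum of $X_2$, and put $\ell=\log(100S)$. By (3), $\gamma\le2D\kappa/S+\ell/n$. Thus
$$
\chi:=\frac{S\gamma}{Dn}\le\frac{2\kappa}n+\frac{S\ell}{Dn^2}\le\frac{2\kappa+\ell}{\Lambda_0}.
$$
The matrix $X_2$ is nonnegative with unit row sums. Consequently $\|X_2e_j\|\le\gamma$, $\|X_2\|_F^2\le D\gamma$, and $\|X_2\|^2\le\gamma$.

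Condition on $X_2$. A first-batch observation from logged row $i$ to state $j$ contributes $Z=\frac S{Dn}e_i(X_2e_j)^\top$ to $\widehat\Gamma$, and $\|Z\|\le\chi$. Summing over observations and using (1),
$$
\Big\|\sum\mathbb EZZ^\top\Big\|\le n\Big(\frac S{Dn}\Big)^2\frac\kappa S\|X_2\|_F^2\le\kappa\chi,
$$
$$
\Big\|\sum\mathbb EZ^\top Z\Big\|\le Dn\Big(\frac S{Dn}\Big)^2\frac\kappa S\|X_2\|^2\le\kappa\chi .
$$
The first bound uses the fact that $\sum\mathbb EZZ^\top$ is diagonal. Centering does not increase either second moment. Apply (4) with $B_0=2\chi$, $\sigma^2=\kappa\chi$, $t=\lambda/2$, and $D\le2A\Lambda_0S$. Together with the second term, this gives $\|\widehat\Gamma-\Gamma\|\le\lambda$.

**Step 2: Define the features.** Let the columns of $U$ be the right singular vectors of $\widehat\Gamma$ with singular value above $2\lambda$. By Weyl's inequality their number is $d\le\kappa/\lambda$. Also $\|\Gamma(I-UU^\top)\|\le3\lambda$. Define the $S\times d$ matrices
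$$
\psi=\frac{S}{\sqrt{\lambda D}}X_3^\top U,\qquad\bar\psi=\frac S{\sqrt{\lambda D}}P_0^\top U=\sqrt{S/\lambda}\,\Phi^\top U .
$$

**Step 3: Approximate a bounded function using $\bar\psi$.** Put $u=f/\sqrt S$, so $\|u\|\le1$, and let $y=(\Gamma+\lambda I)^{-1}\Phi u$. The singular value decomposition gives $\|y\|\le1/(2\sqrt\lambda)$. Hence $\|\Gamma y-\Phi u\|=\lambda\|y\|\le\sqrt\lambda/2$.

Set $\theta=\sqrt\lambda\,U^\top y$ and $\bar u=\bar\psi\theta/\sqrt S=\Phi^\top UU^\top y$. Then
$$
\|\theta\|\le\tfrac12,\qquad\|\Phi(\bar u-u)\|\le3\lambda\|y\|+\tfrac12\sqrt\lambda\le2\sqrt\lambda,\qquad\|\bar u-u\|\le2\sqrt{\kappa/\lambda}.
$$
Let $\Sigma=S\,\mathbb E_{x\sim\rho}P_x^\top P_x$. The matrix $\Phi^\top\Phi$ averages $R$ independent matrices with mean $\Sigma$ and Frobenius norm at most $\kappa$. By Markov's inequality, $\|\Phi^\top\Phi-\Sigma\|\le\lambda^2/\kappa$. Therefore, simultaneously for all $f$,
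$$
\|P(\bar\psi\theta-f)\|_\rho^2=(\bar u-u)^\top\Sigma(\bar u-u)\le8\lambda .
$$
We also have $\|P_x\bar\psi\|\le\sqrt{S/\lambda}\,\|P_x\|\|\Phi\|\le\kappa/\sqrt\lambda$.

**Step 4: Replace $\bar\psi$ by $\psi$.** Condition on the visited states and on $U$. Each coordinate of $P_x\psi$ is a sum of independent terms whose squared ranges total at most $\kappa^2/(\lambda Dn)$. Hoeffding's inequality over the $SAd$ coordinates gives $\|P_x(\psi-\bar\psi)\|\le\sqrt\lambda$ for all $x$. This proves (F1). It also proves (F2), since $(\sqrt8+1/2)^2<12$.

Each entry of $\psi$ has squared mean at most $\kappa^2/\lambda$ and variance at most $\kappa S/(\lambda Dn)$. Markov's inequality gives
$$
\frac1S\sum_j\|\psi(j)\|^2\le\frac{100d\kappa^2}\lambda\Big(1+\frac S{Rn}\Big).
$$
Now (1) implies (F3). □

### A.2 From features to gain bounds

Fix an integer $T\ge1$ and set $\lambda=(12\kappa AT^2)^{-2}$. Below, $\mathrm{poly}$ denotes an absolute power of $2\kappa AT\log(2S)$.

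A **linked sample** consists of a row $(s,a)\sim\rho$, a successor $s'\sim P_{sa}$, and $n_1$ further independent observations of every action at both $s$ and $s'$.

**Lemma A.2.** *Suppose $\psi$ satisfies the conclusions of Lemma A.1. For suitable $K\le\mathrm{poly}$ and $n_1\le\mathrm{poly}\cdot(1+S/(Rn))$, any $2K$ independent linked samples yield a number $C_T$ such that, with probability at least $0.9$,*
$$
\Delta_\pi\le C_T\le\Delta_\pi+\frac{H_\star+H_\pi+4}T. \tag{5}
$$

*Proof.* **Step 1: Reduce to a finite horizon.** Let $V_t$ be the optimal $t$-step total reward. Let $\operatorname{Top}(V)$ be the maximum of $\nu V$ over distributions $\nu$ with entries at most $\kappa/S$.

Some stationary policy has a stationary distribution with average reward $G$, and that distribution is feasible by (1). Telescoping (2) gives $V_T\le TG+H_\star$. Thus
$$
TG\le\operatorname{Top}(V_T)\le TG+H_\star. \tag{6}
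$$

**Step 2: Fit each Bellman update.** Estimate $\phi$ at both ends of every linked sample by averaging $\psi$ over the $n_1$ observations. By (F3) and Chebyshev's inequality, all $4AK$ estimates have error at most $\eta=\lambda/(12B)$, except with probability $0.01$.

For $\|\theta\|\le1$ define
$$
V_\theta(s)=\operatorname{clip}_{[0,T]}\max_a\{r_{sa}+T\phi(s,a)^\top\theta\}.
$$
The loss $(\phi(s,a)^\top\theta-V_{\theta'}(s')/T)^2$ is at most $4B^2$ and is $4B^2$-Lipschitz in each of $\theta,\theta'$. Apply Hoeffding's inequality on a net of the two unit balls. For $K$ of order $B^4\lambda^{-2}d\log(B/\lambda)$ or larger, the average loss on the first $K$ samples is uniformly within $\lambda$ of its mean, except with probability $0.01$. Using estimated features changes each loss by at most $12B\eta=\lambda$.

Start at $\theta_1=0$, so that $V_{\theta_1}=V_1$. Let $\theta_{t+1}$ minimize the computed average loss over the unit ball, with $\theta'=\theta_t$. Its population loss is within $4\lambda$ of the minimum. The population loss equals $\|\phi^\top\theta-PV_{\theta_t}/T\|_\rho^2$ plus a term independent of $\theta$. By (F2),
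$$
e_t:=T\phi^\top\theta_{t+1}-PV_{\theta_t}\quad\text{satisfies}\quad\|e_t\|_\rho\le4T\sqrt\lambda .
$$

**Step 3: Add the errors.** Every $P_x$ is feasible in the definition of $\operatorname{Top}$. For $t<T$, therefore,
$$
|V_{\theta_{t+1}}-V_{t+1}|(s)\le\sum_a|e_t(s,a)|+\operatorname{Top}(|V_{\theta_t}-V_t|).
$$
Applying $\operatorname{Top}$ to the sum over actions gives at most $\kappa A\|e_t\|_\rho$. Induction yields
$$
\operatorname{Top}(|V_{\theta_T}-V_T|)\le4\kappa AT^2\sqrt\lambda=1/3 .
$$

**Step 4: Evaluate the bound.** For $V$ with values in $[0,T]$, linear-program duality gives
$$
\operatorname{Top}(V)=\min_{z\in[0,T]}\{z+\kappa\,\mathbb E_{s\sim\mathrm{unif}}(V(s)-z)_+\}.
$$
Estimate this expression for $V_{\theta_T}$ using the initial states of the other $K$ samples. Feature errors contribute at most $\kappa T\eta\le1/3$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function has uniform error above $t$ with probability at most $2e^{-2Kt^2}$. Take $t=1/(3\kappa T)$. The sampling error is then at most $1/3$, except with probability $0.01$.

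The resulting estimate is within one of $\operatorname{Top}(V_T)$. Add one and divide by $T$. By (6), this gives $\widehat G\in[G,G+(H_\star+2)/T]$.

Repeat the construction with rewards $1-r$ and with the maximum over actions replaced by the average under $\pi$. The same argument, using witness $-v$, gives $\widehat G'\in[1-G_\pi,\,1-G_\pi+(H_\pi+2)/T]$. Set $C_T=\widehat G+\widehat G'-1$. □

### A.3 Linked samples inside the log

**Lemma A.3.** *Suppose $n\ge2n_1$, $R\ge\mathrm{poly}$, and $R^2n\ge\mathrm{poly}\cdot S$, for a sufficiently large power. Then an $(R,n)$-log yields $2K$ samples that can be coupled to equal independent linked samples with probability at least $0.95$.*

*Proof.* Divide the visits into $2K$ disjoint blocks. Each block has $R_1=\lfloor R/(4K)\rfloor$ parent visits and $R_1$ child visits. Within a block, designate $\lfloor n/2\rfloor$ observations of every parent row as links. Let $Y=R_1A\lfloor n/2\rfloor$ be their number. Let $c(j)$ count the links ending at $j$, and put $c_*=\max_jc(j)$.

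Scan the children, accepting a child at state $j$ with probability $c(j)/c_*$. At the first acceptance, choose a uniform link ending at $j$. Child states are uniform, so each scanned child selects any particular link with probability $1/(Sc_*)$. Given the links and a successful scan, the selected link is therefore exactly uniform.

A uniform link has law $(s,a)\sim\rho$, $s'\sim P_{sa}$. The unused parent observations and the child's observations complete a linked sample. If the scan fails, complete the coupling with a uniform link and independent observations at its endpoint.

Put $\ell=\log(100KS)$. By (3), $c_*\le2Y\kappa/S+\ell$ except with probability $1/(100K)$. On that event, the scan fails with probability at most
$$
\exp\Big(-R_1\min\Big\{\frac1{4\kappa},\frac Y{2S\ell}\Big\}\Big)\le\frac1{100K}.
$$
A union bound over the blocks finishes the proof. □

### A.4 Proof of Theorem 3.1

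**Step 1: Work at one horizon.** Suppose $R,n\ge\mathrm{poly}$ and $Rn^2\ge\mathrm{poly}\cdot S$, for a sufficiently large power. Apply Lemma A.1 to half the visits. Buying the linked samples of Lemma A.2 then costs at most $\mathrm{poly}\cdot(1+S/(Rn))$ observations.

These hypotheses also give $2n_1\le n$. If $R^2n\ge\mathrm{poly}\cdot S$, Lemma A.3 obtains the linked samples from the other half of the visits at no cost.

If the log is too small for Lemma A.1, create one with $R=\lceil\mathrm{poly}\rceil$ and $n=\lceil\mathrm{poly}\cdot\sqrt S\rceil$. In every case the cost is at most $\mathrm{poly}\cdot\sqrt S$, and (5) holds with probability at least $3/4$.

**Step 2: Raise the confidence.** Split the visits into $O(\log(2T/\delta))$ equal parts. On each part, run the cheapest applicable option from Step 1. The median of these independent outputs satisfies (5) with probability at least $1-\delta/(2T)$.

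**Step 3: Remove the span input.** Do this for $T=1,2,4,\ldots$, and accept when the median is at most $\varepsilon$. The failure probabilities sum to $\delta$. This union bound permits reuse of the log across horizons.

Outside the failure event, acceptance implies $\Delta_\pi\le\varepsilon$. If $m>0$, acceptance occurs at some $T\le2(H_\star+H_\pi+4)/m$. A sufficiently large $c$ makes $\Lambda$ dominate all thresholds and accumulated polynomial factors up to that horizon. □

## B Lower bounds after a warm start

### B.1 The two random MDPs

Set
$$
k=\lceil4\log_2S\rceil,\qquad L=k^2+3,\qquad q=4L,\qquad A=L,\qquad J=\Big\lfloor\frac S{2(L+1)q}\Big\rfloor .
$$
Then $J=\Theta(S/\log^4S)$. There are layers $0,\ldots,2L+1$, each with $J$ groups of $q$ states. A state is written $(u,p)$, where $u$ is its group and $p\in\mathbb Z_q$ is its position. Leftover states have reward zero and move uniformly to layer $0$.

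Layers $1,\ldots,L$ are *hidden*. Each hidden group has an independent uniform shift $\xi_u\in\mathbb Z_q$. Groups in later layers have shift zero. The *type* of $(u,p)$ is $p+\xi_u$. For a hidden group $u$, each pair $(u,a)$ is a *switch*, independently open or closed with equal probability.

For $b\in\{0,1\}$, the transitions of $M_b$ are as follows.

- Layer $0$ moves to a uniform state of type $b$ in layer $1$.
- In a hidden layer, an open switch moves to a uniform state of the same type in the next layer. A closed switch moves to a uniform state of that layer.
- Layers $L+1,\ldots,2L$ move to a uniform state of the same type in the next layer.
- Layer $2L+1$ moves uniformly to layer $0$.

The reward is one at type $0$ in layers $L+1,\ldots,2L+1$, and zero elsewhere. The incumbent always takes action $1$.

Every transition probability is at most $1/J$, so $\kappa=O(L^2)$. The process regenerates every $2(L+1)$ steps. The optimal expected sum of $r-G$ until the next entry to layer $0$ is an upper witness. The corresponding sum of $r-G_\pi$ under $\pi$ is a lower witness. Both have span $O(L)$.

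A policy's gain is half its probability of entering layer $L+1$ with type $0$. In $M_1$, this requires some closed switch to produce type $0$. Hence $\Delta_\pi\le G\le L/(2q)=1/8$.

In $M_0$, every hidden group has an open switch with probability at least $1-S2^{-L}$, and then $G=1/2$. The incumbent's expected gain is at most $(2^{-L}+1/q)/2=o(1)$. Markov's inequality gives $\Delta_\pi\ge3/8$ with probability $1-o(1)$.

### B.2 Observations as a graph

Order the observations with the history first. Observations outside layers $0,\ldots,L$ have known laws and can be treated as internal randomness. Condition on all internal randomness, so that each queried row is determined by earlier observations.

Form a multigraph on the hidden groups and two further vertices: $\bot$ for layer $0$ and $\top$ for layer $L+1$. An observation from $(u,p)$ to $(w,p')$ adds an edge $u\to w$ with label $p'-p$, taking $p=0$ at $\bot$. Paths and cycles may traverse edges in either direction. The subgraph on hidden groups is the *hidden graph*.

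An edge is open if its switch is open or it leaves $\bot$. Its target group is uniform in the next layer, independently of the past and of all hidden variables. Set $\xi_\bot=b$ and $\xi_\top=0$. An open edge then has label $\xi_u-\xi_w$, while a closed edge has an independent uniform label.

A **crossing** is an open path from $\bot$ to $\top$. When discussing open cycles, we identify these two vertices. An open switch is **unwitnessed** if none of its observed edges lies on an open cycle. Write $\mathbb P_0$ for probability under $M_0$.

**Lemma B.1.**

1. *The total variation distance between the transcripts under $M_0$ and $M_1$ is at most $\mathbb P_0(\text{crossing})$.*
2. *Let $F$ be a set of switches determined by the first $t$ observations. Given those observations, the $\mathbb P_0$-probability that all switches in $F$ are open and unwitnessed at time $t$ is at most $2^{-|F|}$.*

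*Proof.* Given the switches, the likelihood of a transcript is a factor independent of $b$ and the switches, multiplied by
$$
q^{-\#\text{closed edges}}\;\mathbb P_\xi(\text{every open edge }u\to w\text{ has label }\xi_u-\xi_w). \tag{7}
$$
Suppose there is no crossing. Adding one to every shift in the open component of $\bot$ is a bijection between the solutions for $b=0$ and those for $b=1$. The joint laws of transcript and switches therefore agree off the crossing event. This proves the first claim.

For $b=0$, identify $\bot$ and $\top$. Labels on a spanning forest of the open graph are independent and uniform, and they determine the other open labels. Thus (7) is zero unless all open cycles have signed label sum zero. When they do, it equals $q^{-t+z}$, where $z$ is the cycle rank of the open graph. The likelihood consequently depends on the switches only through the set of open cycles.

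Take a configuration in which all switches of $F$ are open and unwitnessed. Closing any subset of $F$ preserves both its prior probability and its likelihood. Different configurations of this kind produce disjoint families of $2^{|F|}$ configurations. This proves the second claim. □

### B.3 A forest is unlikely to contain a crossing

**Lemma B.2.** *For any adaptive sequence of at most $S$ observations,*
$$
\mathbb P_0(\text{the final hidden graph is a forest and there is a crossing})\le1/S .
$$

*Proof.* **Step 1: Exclude long unwitnessed paths.** Call a hidden path *blind* if it is open and none of its vertices lies on an open cycle. A blind path meeting two layers at distance at least $k$ uses at least $k$ distinct unwitnessed switches.

The hidden forest has at most $S^2$ paths. Apply Lemma B.1(2) to each path at each time before the last observation. Except with probability $S^32^{-k}\le1/S$, the layers on every blind path at those times differ by at most $k-1$. Assume this from now on.

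**Step 2: Bound the depth of witnessed components.** Give a group in layer $\ell$ depth $\min\{\ell,L+1-\ell\}$. Let $C$ be a component of the open hidden graph, and let $a(C)$ count the open edges joining $C$ to $\bot$ or $\top$. If $a(C)\ge1$, its *hull* is the smallest subtree containing the hidden endpoints of those edges.

The hidden graph is a forest, so every open cycle passes through the identified end vertex. Its hidden vertices therefore lie in a hull. In particular, an open path outside the hull is blind. We claim that
$$
\text{every vertex in the hull of }C\text{ has depth at most }1+2k\log_2a(C). \tag{8}
$$
We prove this by induction as edges are added. Closed edges change nothing.

Suppose a new open edge joins $C$ to $\bot$ or $\top$. Its hidden endpoint has depth one. If there was no hull, that endpoint becomes the hull. Otherwise the added hull vertices form a previously blind path starting there. They have depth at most $k$, while now $a(C)\ge2$. Thus (8) persists.

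Suppose instead that a new open edge merges $C_1$ and $C_2$, with $a(C_1)\ge a(C_2)$. If $a(C_2)=0$, no hull changes. Otherwise the new hull consists of the two old hulls and the path between them. The interior of this path consists of at most two previously blind paths, one in each component. Each interior vertex is therefore within $2k$ layers of a vertex in the hull of $C_2$. Its depth is at most
$$
1+2k\log_2a(C_2)+2k\le1+2k\log_2\big(a(C_1)+a(C_2)\big).
$$
This proves (8).

**Step 3: Exclude a crossing.** The hidden vertices of a crossing lie in one hull and include a vertex of depth at least $L/2$. But $a(C)\le S$ and $L/2>1+2k\log_2S$. □

### B.4 Counting historical paths

For fixed historical counts, let $n_u$ be the number of edges leaving hidden group $u$. Put $Q=\sum_un_u^2$, and let $W\ge\sum_un_u$. Let $Y$ count ordered pairs of distinct groups connected in the hidden graph. Let $Y'$ count those pairs whose groups lie in different layers. Both counts use all edges, open or closed.

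**Lemma B.3.** *If $Q\le J/6$, the historical hidden graph contains a cycle with probability at most $6Q/J$. Moreover, $\mathbb EY\le6Q$ and $\mathbb EY'\le8W$.*

*Proof.* Call a vertex of a simple path a *source* if it emits a path edge. Give each source a port on either side. The port is the path edge on that side if the source emits it, and is the source itself otherwise. A source $u$ has at most $(n_u+1)^2-1\le3n_u^2$ possible port pairs. Of these, $2n_u$ use the source itself.

Locate a port at the head of its edge, or at the source if it is not an edge. The facing ports of consecutive sources must have the same location. Each such coincidence involves a random edge target and has probability at most $1/J$. Different coincidences use disjoint edges.

The expected number of ordered paths with $j$ sources is therefore at most $(3Q)^jJ^{-(j-1)}$. For cycles, the corresponding bound is $(3Q/J)^j$. Summing over $j\ge1$ proves the first two claims.

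If every port is an edge, all sources lie in one layer and both endpoints lie in the next. A pair counted by $Y'$ thus requires a port that is a source itself. Consequently
$$
\mathbb EY'\le\sum_{j\ge1}2Wj(3Q/J)^{j-1}\le8W. \qquad\square
$$

### B.5 Proof of Theorem 4.1

By Lemma B.1(1), it suffices to show that $\mathbb P_0(\text{crossing})=o(1)$ in each case.

**Case (a).** For fixed counts, each group contains $qA$ rows. Cauchy–Schwarz gives $Q\le qAS_0=o(J)$. By Lemma B.3, the historical hidden graph is a forest with probability $1-o(1)$, and $\mathbb EY=o(J)$.

The same conclusions hold for a trajectory. It makes at most $n_{\rm lap}=S_0/(2L+2)+2$ passes through the hidden layers. Each pass is a path on at most $L$ groups. These groups are independent and uniform in their layers, except possibly for the initial one. A connection or cycle in the union requires a chain or cycle of distinct passes that share groups. Each pass has at most $L^2$ choices of entry and exit. The count in Lemma B.3 therefore applies with $3Q$ replaced by $n_{\rm lap}L^2=o(J)$.

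Now add the adaptive observations, stopping the analysis if $Y$ exceeds $J$. The queried group lies in a component of size $a\le\sqrt Y+1$. The target's component has expected size at most $1+Y/J\le2$. Hence $Y$ increases by at most $4a$ in conditional expectation. By concavity, $\sqrt{Y+1}$ increases by at most $3$ in conditional expectation. Markov's inequality gives
$$
\mathbb P(Y\text{ ever exceeds }J)\le\frac{\sqrt{o(J)+1}+3N}{\sqrt J}=o(1).
$$
Until then, each added edge creates a hidden cycle with probability at most $a/J\le2/\sqrt J$. Since $N=o(\sqrt J)$, the final hidden graph is a forest with probability $1-o(1)$. There are at most $S$ observations in total, so Lemma B.2 applies.

**Case (b).** Except with probability
$$
\frac{WR_0+2N(W+N)}J=o(1),
$$
both of the following hold:

- No historical edge ends at a hidden group containing a logged row.
- No added edge ends at a hidden group incident to an earlier edge.

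On this event, every hidden target of an added edge has exactly one incoming edge and no historical outgoing edge. A layer-$1$ group adjacent to $\bot$ also has no historical outgoing edge. Any simple crossing is therefore a forward path
$$
\bot\to u_1\to\cdots\to u_L\to\top .
$$
Its last $L$ edges are added observations, and all its edges appear in chronological order.

Suppose the first crossing appears at time $t$. Its newest edge leaves $u_L$. The earlier observations determine that query and its chain of ancestors, and hence determine the path's $L$ switches.

All these switches are open and unwitnessed at time $t-1$. Indeed, an open cycle through an edge leaving $u_j$ must continue forward to $\top$, because each hidden descendant has only one incoming edge. Together with the open path from $\bot$ to $u_j$, this would give an earlier crossing. Lemma B.1(2) and a union bound over $t$ now give probability at most $N2^{-L}=o(1)$.

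**Case (c).** Here $W=o(J^{2/3})$. Call a hidden group *heavy* if $n_u>J^{1/3}$. The *light graph* consists of the hidden edges leaving all other groups. Its squared counts sum to at most $WJ^{1/3}=o(J)$. The following three statements hold with probability $1-o(1)$.

1. No edge ends at a heavy group. There are at most $W/J^{1/3}$ heavy groups, so the failure probability is at most $W^2/J^{4/3}$.
2. No two edges leaving heavy groups end at groups that lie in different layers and are connected in the light graph. These targets are independent of the light graph. By Lemma B.3, the failure probability is at most $8W(W/J)^2$.
3. No open light path meets two layers at distance at least $(L-1)/2$. The light graph is a forest with probability $1-o(1)$. Since $N=0$, it is independent of the switches. A union bound over its paths gives $S^22^{-(L-1)/2}=o(1)$.

Suppose a simple crossing exists when all three statements hold. By the first, both path neighbors of any heavy group lie in the next layer. By the second, all heavy groups on the crossing lie in the same layer. Its first and last light segments must then together advance from layer $1$ to layer $L$, contradicting the third statement. If it has no heavy group, its whole hidden part gives the same contradiction. □
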